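# The Minimax Hard Threshold for Singular Values at Growing Rank is $(4-0.808\sqrt{r/n})/\sqrt3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gavish and Donoho showed that $4/\sqrt3$ is the best hard threshold for the singular values of a large square matrix in white noise, when the signal has fixed rank and fixed singular values. We remove both restrictions and determine the next-order correction. For every signal matrix, their threshold comes within $Cs^{3/2}/\sqrt n$ of the loss of an oracle that sees the signal before truncating. Here $s$ is an effective rank. The bound holds in expectation, on the event that the noise spectrum is well behaved, and needs only four noise moments. Its order cannot be improved. For Gaussian noise and every rank bound $r=o(n)$, we then find the minimax threshold and the minimax risk of hard thresholding to second order. For square matrices the threshold is $(4-|q|\sqrt{r/n})/\sqrt3$, where $q$ is a quartile of the mean spectral distribution of the $r$-by-$r$ Gaussian orthogonal ensemble, and $|q|\approx0.808$ for large $r$. Its worst-case risk is $3r+o(r^{3/2}/\sqrt n)$, while that of $4/\sqrt3$ is at least $3r+cr^{3/2}/\sqrt n$. All results are proved for rectangular matrices.

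## I. Introduction

An unknown $m$-by-$n$ matrix $X$ is observed as $Y=X+Z$, where the entries of $Z$ are independent with mean zero and variance $1/n$. Let $Y=\sum_{i=1}^m y_iu_iv_i^\top$ be a singular value decomposition, with $y_1\ge\dots\ge y_m$. Singular value hard thresholding (SVHT) and the truncated SVD (TSVD) estimate $X$ by
$$\hat X_\lambda=\sum_{y_i\ge\lambda}y_iu_iv_i^\top,\qquad \hat X_{[k]}=\sum_{i\le k}y_iu_iv_i^\top .$$

Gavish and Donoho [1, Theorem 1] proved that a single threshold $\lambda_*$, equal to $4/\sqrt3$ when $m=n$, has the smallest limiting squared error among thresholds above the noise bulk. An equivalent threshold appears in Perry's thesis [2]. Donoho, Gavish and Romanov [3] extended the theory to correlated noise. They also showed that, for generic signals, the optimal threshold eventually attains the oracle loss exactly.

In [1] and [3], the rank and singular values of $X$ stay fixed as $n\to\infty$, and either the noise or the signal is orthogonally invariant. Bounds for signals of arbitrary rank are available [4], [5], but their constants are not sharp enough to single out a threshold.

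### A. Questions

- *Question 1.* For which signals, of any rank, is $\lambda_*$ optimal? How much can it lose at finite $n$?
- *Question 2.* For square matrices, the fixed-rank theory gives the guarantees $3\operatorname{rank}(X)$ and $\sqrt3\|X\|_*$. It is conjectured in [1, Section VIII] that the nuclear norm constants persist in more general models. Do these guarantees hold without the fixed-rank assumption?
- *Question 3.* The same section sets aside the fluctuations of the singular values. Where is the best threshold once they are included?

### B. Optimal location at rank $r$

For $n$-by-$n$ matrices of rank at most $r=o(n)$ in Gaussian noise, the minimax threshold is
$$\frac{4-|q|\sqrt{r/n}}{\sqrt3}+o\big(\sqrt{r/n}\big).\tag{1}$$
Here $q$ is the lower quartile of the mean spectral distribution of the Gaussian orthogonal ensemble (GOE) of size $r$. The rectangular formula is (4) below.

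### C. Answers

- *Answer to Question 1.* Let $s=\sum_j\min(x_j,1)^2$, where $x_j$ are the singular values of $X$. The loss at $\lambda_*$ is within a factor $1+O_P(\sqrt{s/n})$ of that of the best truncation in hindsight (Theorem 1). The rate is sharp, and optimality can fail when $s$ is any small fixed fraction of $n$ (Theorem 4).
- *Answer to Question 2.* Yes, to first order, whenever the rank or the nuclear norm is $o(n)$ (Theorem 2 and its corollary).
- *Answer to Question 3.* It lies below $\lambda_*$, at (1), and this location is unique to second order (Theorem 3).

### D. In practice

When the rank is unknown, Theorem 1 justifies $\lambda_*$, even for signals of full rank with decaying singular values. When a bound $r\ll n$ is available, (1) has a smaller worst-case risk. The coefficient $|q|$ is about $0.954$ for $r=1$ and about $0.808$ for large $r$.

## II. Preliminaries and setting

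The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A prime denotes a derivative. We take $m\le n$ and put $\beta=m/n$.

### A. Scaling

For noise of entrywise variance $\sigma^2$, multiply all thresholds and singular values by $\sqrt n\sigma$, and all losses by $n\sigma^2$.

### B. Framework and problem statement

The matrix $X$ is deterministic and arbitrary. We assume $\mathbb EZ_{ij}^4\le\kappa/n^2$. Constants $C,c>0$ depend only on $\kappa$ unless stated otherwise. Define
$$L(\lambda)=\|\hat X_\lambda-X\|_F^2,\qquad R(\lambda,X)=\mathbb EL(\lambda),\qquad L_{\rm or}=\min_{0\le k\le m}\|\hat X_{[k]}-X\|_F^2 .$$
No threshold or truncation rank, however it is chosen, has loss below $L_{\rm or}$. We use two effective ranks,
$$s=\sum_j\min(x_j,1)^2,\qquad s_1=\sum_j\min(x_j,1),$$
which satisfy $s\le s_1\le\min(\operatorname{rank}X,\|X\|_*)$.

Let $I_\beta=[1-\sqrt\beta,1+\sqrt\beta]$, and let $\delta$ be the absolute constant fixed in (8). Let $\Omega$ be the event that $\|Z\|_F^2\ge m/4$ and all singular values of $Z$ lie within $\delta$ of $I_\beta$. For Gaussian noise, $\mathbb P(\Omega^c)\le Ce^{-cn}$ [6]. If the entries of $\sqrt nZ$ are i.i.d. from a fixed law with four moments and $\beta$ has a positive limit, then $\mathbb P(\Omega)\to1$ [7, Chapter 5].

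We recall the quantities of [1]. For $\lambda>1+\sqrt\beta$, let $x(\lambda)$ be the larger positive root of $(x+1/x)(x+\beta/x)=\lambda^2$, and put
$$M(\lambda,x)=\begin{cases}x^2,&x<x(\lambda),\\ 1+\beta+3\beta/x^2,&x\ge x(\lambda).\end{cases}$$
The two branches meet at $x_*\in[1,\sqrt3]$, and $\lambda_*$ is defined by $x(\lambda_*)=x_*$:
$$x_*^2=\tfrac12\Big(1+\beta+\sqrt{\beta^2+14\beta+1}\Big),\qquad \lambda_*^2=2(1+\beta)+4\beta/x_*^2 .\tag{2}$$

## III. Results

### A. Optimally tuned SVHT matches every SVHT and TSVD

**Theorem 1 (Oracle inequality).** For all $m\le n$ and all $X$,
$$\mathbb E\big[(L(\lambda_*)-L_{\rm or})\mathbf 1_\Omega\big]\le Cs^{3/2}/\sqrt n .$$
If $n\to\infty$, $X\ne0$ and $\mathbb P(\Omega)\to1$, then $L(\lambda_*)/L_{\rm or}=1+O_P(\sqrt{s/n})$.

At fixed rank this gives the dominance inequalities of [1, Theorems 1 and 2].

### B. Guarantees under bounded rank or nuclear norm

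**Theorem 2 (The loss formula at any rank).** For all $m\le n$ and all $X$,
$$\mathbb E\Big[\Big|L(\lambda_*)-\sum_jM(\lambda_*,x_j)\Big|\mathbf 1_\Omega\Big]\le Cs_1^{3/2}/\sqrt n .$$

**Corollary.** For Gaussian noise, $R(\lambda_*,X)\le x_*^2r+Cr^{3/2}/\sqrt n$ whenever $r\ge1$ and $\operatorname{rank}X\le r$. Moreover, for $1\le\xi\le m$,
$$x_*\xi-3-\frac{C\xi^{3/2}}{\sqrt n}\le\inf_{\lambda}\sup_{\|X\|_*\le\xi}R(\lambda,X)\le\sup_{\|X\|_*\le\xi}R(\lambda_*,X)\le x_*\xi+\frac{C\xi^{3/2}}{\sqrt n}.$$

### C. The minimax threshold to second order

In this subsection and the next, the noise is Gaussian and $\beta\ge\beta_0$ for a fixed $\beta_0>0$. Put
$$\varepsilon=\sqrt{r/n},\qquad \mathcal M(\lambda)=\sup_{\operatorname{rank}X\le r}R(\lambda,X).$$
Let $W$ be an $r$-by-$r$ GOE matrix, with variance $1/r$ off the diagonal and $2/r$ on it. Let $\rho_r$ be its mean spectral distribution. Thus $\rho_1=N(0,2)$, and $\rho_r$ tends to the semicircle law on $[-2,2]$. Define $p,\gamma,q,v_*$ by
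$$p=\frac{x_*^4}{x_*^4+3\beta},\quad \gamma=\frac43-\frac1p,\quad \rho_r\big((q,\infty)\big)=p,\quad v_*=\gamma\int_q^\infty w\,d\rho_r(w).\tag{3}$$
Since $x_*^2\ge3\sqrt\beta$, we have $3/4\le p<1$ and $\gamma,v_*\ge0$. The corrected threshold is
$$\lambda_r=\lambda_*\Big(1+\frac{pq}{\sqrt3\,x_*}\,\varepsilon\Big).\tag{4}$$

**Theorem 3 (Second-order minimaxity).** Let $r=r_n\ge1$ satisfy $r/n\to0$.

1. **Minimax risk of SVHT.** $\inf_{\lambda\ge0}\mathcal M(\lambda)=rx_*^2+\sqrt3\,x_*v_*\,r\varepsilon+o(r\varepsilon)$.
2. **Minimax tuning.** A deterministic sequence of thresholds $\lambda$ attains this expansion if and only if $\lambda=\lambda_r+o(\varepsilon)$.
3. **Least favorable signal.** A matrix with $r$ singular values equal to $x_*+\frac{\sqrt3}2p\gamma q\varepsilon$, and the rest zero, attains $\mathcal M(\lambda_r)$ up to $o(r\varepsilon)$.

For square matrices $p=3/4$ and $v_*=0$. The minimax risk is then $3r+o(r\varepsilon)$, and (4) reduces to (1).

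### D. Comparison of worst-case risk

**Theorem 4 (Sharpness).** There are $c,c_0>0$, depending only on $\beta_0$, such that the following hold whenever $1\le r\le c_0n$.

1. There are a matrix $X$ with $\operatorname{rank}X=s=r$ and a deterministic $\lambda$ such that $R(\lambda_*,X)\ge R(\lambda,X)+cr^{3/2}/\sqrt n$.
2. $\mathcal M(\lambda_*)\ge\max\{rx_*^2,\ \mathcal M(\lambda_r)\}+cr^{3/2}/\sqrt n$.

In particular, if $r/n$ is a small positive constant, both the optimality of $4/\sqrt3$ and its guarantee $3r$ fail at first order.

## IV. Discussion

### A. Why the threshold moves down

Take $\beta=1$. The branches $x^2$ and $2+3/x^2$ cross at $\sqrt3$ with slopes in the ratio $3:-1$. A component near the crossing is kept or discarded according to a random fluctuation. The resulting mixture of the branches is flat in $x$ exactly when the component is kept with probability $3/4$. The threshold $4/\sqrt3$ keeps it with probability $1/2$, so the threshold should move from the median of the fluctuation to its lower quartile. For $\beta<1$ the fluctuation is also correlated with the loss, which produces the term $\gamma$.

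The effect comes from singular values within $O(\varepsilon)$ of $x_*$. It is therefore consistent with the exact optimality in [3], which concerns fixed generic signals.

### B. Relation to earlier methods

Reducing outlier singular values and vectors to a compressed noise resolvent is the method of Benaych-Georges and Nadakuditi [8]. Huang [9] carried it to rank $o(n)$ for symmetric matrices, and Shmalo [10] treats growing rank for rectangular ones. Our equation $\psi'=0$ below is the threshold equation of [3]. At fixed rank, GOE fluctuations of repeated outliers are known [11], as are singular vector fluctuations [12]. Lemma 1 is a weak isotropic law of a standard kind (compare [13]), and the Brownian coupling in Lemma 4 follows the idea of [14]. At proportional rank, [15] gives the minimax risk of soft thresholding, and [16], [17] study optimal shrinkage.

Our analysis combines these tools with an exact contour formula for the loss (Lemma 3), a risk expansion uniform over all signals of rank $r$ (Lemma 5), and the solution of the limiting minimax problem (Lemma 6).

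## V. Proofs

Write $\mathcal X=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$, and define $\mathcal Y,\mathcal Z$ likewise. Put
$$J=\operatorname{diag}(I_m,-I_n),\qquad G(z)=(z-\mathcal Z)^{-1},\qquad T=\min(|\mathcal X|,I).$$
The matrix $T$ is block diagonal, with $\operatorname{tr}T=2s_1$ and $\operatorname{tr}T^2=2s$.

Let $\mu_1$ be the symmetrized Marchenko–Pastur singular value law on $\pm I_\beta$, and let $\mu_2=\beta\mu_1+(1-\beta)\delta_0$. Their transforms $g_k(z)=\int(z-t)^{-1}d\mu_k(t)$ satisfy
$$g_1=\frac1{z-g_2},\qquad g_2=\frac1{z-\beta g_1}=\beta g_1+\frac{1-\beta}z .\tag{5}$$
For $|z|>1+\sqrt\beta$ we have $\operatorname{Re}(zg_k)\ge1/2$. Using principal roots, define
$$g=z^{-1}(zg_1)^{1/2}(zg_2)^{1/2},\qquad d=(zg_2)^{1/4}(zg_1)^{-1/4},\qquad \psi=z^2g,$$
$$D=\operatorname{diag}(dI_m,d^{-1}I_n),\qquad E=DGD-gI .$$
Then $d^2g_1=d^{-2}g_2=g$ and $D\mathcal XD=\mathcal X$. From (5),
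$$zg_1=1+g^2,\qquad zg_2=1+\beta g^2,\qquad z^2=g^{-2}+1+\beta+\beta g^2,\tag{6}$$
$$\psi'=-g'\,\Phi(g),\qquad\text{where }\ \Phi(\zeta)=\zeta^{-2}-1-\beta-3\beta\zeta^2 .\tag{7}$$
For real $y>1+\sqrt\beta$, the function $g(y)=1/x(y)$ is decreasing. Hence $\psi'(y)$ has the sign of $y-\lambda_*$.

Fix absolute constants $\delta\in(0,1/20)$ and $\eta_1>0$ such that, for all $\beta\in[0,1]$,
$$\lambda_*\ge1+\sqrt\beta+10\delta,\qquad \int\frac{d\mu_1(t)}{(y-t)^2+\eta_1^2}\ge256\quad\text{if }\operatorname{dist}(y,I_\beta)\le3\delta .\tag{8}$$
The first requirement can be met because $x_*>\beta^{1/4}$ on $[0,1]$. For the second, $\int(y-t)^{-2}d\mu_1=\infty$ at every $y\in I_\beta$. Monotone convergence and compactness in $(\beta,y)$ give $\eta_1$, and continuity then gives $\delta$.

### A. The gain from one component

**Lemma 1 (Isotropy).** Let $\varphi$ be smooth and supported in $[-4,4]$, and put $\bar\varphi=\operatorname{diag}(\int\varphi\,d\mu_1\,I_m,\int\varphi\,d\mu_2\,I_n)$. For deterministic unit vectors $a,b$,
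$$\mathbb E|a^\top(\varphi(\mathcal Z)-\bar\varphi)b|^2\le C_\varphi/n .$$
For Gaussian noise, also $|\mathbb E\,a^\top(\varphi(\mathcal Z)-\bar\varphi)b|\le C_\varphi/n$. The constant depends only on $\kappa$ and on bounds for a fixed number of derivatives of $\varphi$.

The proof is in Section VI. Let $\mathcal U=\{1+\sqrt\beta+3\delta\le|z|\le7\}$. On $\Omega$, multiplying $(z-t)^{-1}$ by a smooth cutoff does not change $G(z)$. Therefore
$$\mathbb E\big[|a^\top E^{(k)}(z)b|^2\mathbf 1_\Omega\big]\le C/n\qquad(z\in\mathcal U,\ 0\le k\le3).\tag{9}$$

Let $\xi_i=u_i^\top Xv_i$. Keeping component $i$ reduces the loss by $\Delta_i=2y_i\xi_i-y_i^2$. If $P_k$ projects onto $u_1,\dots,u_k$, then
$$\|\hat X_{[k]}-X\|_F^2=\|Z\|_F^2+\sum_{i>k}\Delta_i=\|(I-P_k)X\|_F^2+\|P_kZ\|_F^2 .\tag{10}$$
Put $y_{\min}=1/4$ if $\beta>1/4$, and $y_{\min}=0$ otherwise.

**Lemma 2 (Signs of the gains).** On $\Omega$, at most $Cs$ of the $y_i$ exceed $1+\sqrt\beta+3\delta$, and $L(\lambda)\le Cs$ for $|\lambda-\lambda_*|\le\delta$. There are random numbers $e_i\ge0$ with
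$$\mathbb E\Big[\mathbf 1_\Omega\sum e_i^2\Big]\le Cs^2/n,\qquad \mathbb E\Big[\mathbf 1_\Omega\sum e_i\Big]\le Cs^{3/2}/\sqrt n,\tag{11}$$
such that on $\Omega$:

- $\Delta_i\ge-e_i$ if $y_i\ge\lambda_*$;
- $\Delta_i\le e_i$ if $y_{\min}\le y_i<\lambda_*$;
- $|\Delta_i|\le C|y_i-\lambda_*|+e_i$ if $|y_i-\lambda_*|\le3\delta$.

*Proof.* The count follows from Weyl's inequality. Since $\|Z\|\le3$, we have $\Delta_i=y_i(y_i-2u_i^\top Zv_i)\ge0$ when $y_i>6$, and we set $e_i=0$ there. For the other indices put
$$w_i=(u_i;v_i)/\sqrt2,\qquad h_i=\mathcal Xw_i=(y_i-\mathcal Z)w_i .$$
The matrix with columns $h_i$ has norm at most 9. Write $h_i=Tk_i$, where $k_i=\operatorname{sign}(\mathcal X)\max(|\mathcal X|,I)w_i$. The matrix with columns $k_i$ has norm at most 10. Hence, for every matrix $F$,
$$\sum\|h_i\|^2\le Cs,\qquad \sum|h_i^\top Fh_i|^2\le C\|TFT\|_F^2 .\tag{12}$$
The first inequality, the count and (10) give $L(\lambda)\le Cs$.

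Call a random family $F(y)$ on an interval $I\subset[0,6]$ *small* if $F$ and $F'$ obey the bound in (9). Computing in an eigenbasis of $T$ gives $\mathbb E\|TF(y)T\|_F^2\mathbf 1_\Omega\le Cs^2/n$, and the same holds for $F'$. Write $F(y_i)$ as its value at an endpoint plus an integral of $F'$, and apply (12). This yields
$$\mathbb E\Big[\mathbf 1_\Omega\sum_{y_i\in I}|h_i^\top F(y_i)h_i|^2\Big]\le Cs^2/n .$$
We will take each $e_i$ to be either zero or $C|h_i^\top F(y_i)h_i|$ for a small family, the latter only when $\|h_i\|\ge c$. By (12), at most $Cs$ of the $e_i$ are then nonzero, and (11) follows by Cauchy–Schwarz. The following three ranges cover $[y_{\min},6]$. We drop the index $i$.

*Above the bulk: $y\ge1+\sqrt\beta+3\delta$.* Here $2\delta\le\|h\|\le9$ and $w=G(y)h$. Thus $\xi=h^\top Gh$ and $1=-h^\top G'h$, so $\Delta=h^\top(z^2G)'(y)h$. Now $D'=(d'/d)JD$, and $h^\top JGh=w^\top\mathcal XJw=0$ because $\mathcal XJ$ is antisymmetric. The derivatives of $D$ therefore contribute nothing, and
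$$\Delta=\psi'(y)\|D^{-1}h\|^2+h^\top F(y)h,\qquad F=D^{-1}(z^2E)'D^{-1}.$$
This family is small. All three assertions follow in this range from the sign and smoothness of $\psi'$.

*Near the bulk: $\operatorname{dist}(y,I_\beta)\le3\delta$ and $y\ge1/4$.* Set $e=0$ unless $\Delta>0$. If $\Delta>0$, then $\|Xv\|\ge\xi>1/8$. Let $\varphi_y(t)=((y-t)^2+\eta_1^2)^{-1}$ on $[-3,3]$, cut off smoothly outside. Since $h=(y-\mathcal Z)w$, we have $h^\top\varphi_y(\mathcal Z)h\le1$. By (8), however, $h^\top\bar\varphi_yh\ge128\|Xv\|^2\ge2$. The small family $F=\varphi_y(\mathcal Z)-\bar\varphi_y$ thus satisfies $|h^\top Fh|\ge1\ge c\Delta$.

*Below the bulk: $0\le y\le1-\sqrt\beta-3\delta$.* Let $\chi$ be a smooth even cutoff, equal to 1 within $\delta$ of $\pm I_\beta$ and to 0 beyond distance $2\delta$. Put $\varphi_y(t)=\chi(t)/(y-t)$. The first block of $\varphi_y(\mathcal Z)h=\chi(\mathcal Z)w$ is $u/\sqrt2$. In particular $\|h\|\ge c$. With $F=(I+J)(\varphi_y(\mathcal Z)-\bar\varphi_y)$, we obtain
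$$\xi=g_1(y)\|Xv\|^2+h^\top Fh .$$
Here $g_1(y)=\int y(y^2-t^2)^{-1}d\mu_1\le0$, so $\Delta\le2|h^\top Fh|$. ∎

**Proof of Theorem 1.** Work on $\Omega$. If the oracle keeps no singular value below $y_{\min}$, then (10) and Lemma 2 give $L(\lambda_*)-L_{\rm or}\le\sum e_i$.

Any truncation that does keep such a value has $\beta>1/4$ and $\|Y-\hat X_{[k]}\|_F\le\sqrt m/4$. Since $\|Z\|_F\ge\sqrt m/2$, it satisfies
$$\|\hat X_{[k]}-X\|_F^2\ge m/16\ge n/64 .\tag{13}$$
If the oracle is of this kind, then $n/64\le L(\lambda_*)\le Cs$. The regret is then at most $Cs\le C's^{3/2}/\sqrt n$. This proves the inequality.

Let $T_1$ be the first block of $T$. Since $T_1^2\preceq I$ and $T_1^2\preceq XX^\top$, (10) gives, for the oracle's $k$,
$$\|T_1Z\|_F\le\|P_kZ\|_F+3\|(I-P_k)X\|_F\le4\sqrt{L_{\rm or}} .$$
For a unit vector $a$, the variable $\|Z^\top a\|^2$ has mean 1 and variance at most $C/n$. Thus $\|T_1Z\|_F^2$ has mean $s$ and variance at most $Cs^2/n$. So $L_{\rm or}\ge s/32$ with probability tending to one, which gives the ratio. ∎

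### B. A contour formula for the loss

Assume $X\ne0$. The range of $\mathcal X$ is invariant under $J$, $D$ and $T$. Compress $G$ and $E$ to this range, and define there
$$K=(\mathcal X^{-1}-g-E)^{-1},\qquad K_0=(\mathcal X^{-1}-g)^{-1},\qquad N=(\mathcal X^{-1}-G)^{-1}=DKD,$$
$$f=\operatorname{tr}\big[(\psi'+(z^2E)')K\big],\qquad f_0=\psi'\operatorname{tr}K_0 .$$
Let $\mathcal C$ be the polygonal path from $\lambda$ to $\lambda+3i$ to $3i$. Write $\eta=\operatorname{Im}z$.

**Lemma 3 (Contour formula).** Let $|\lambda-\lambda_*|<\delta$. The following hold on $\Omega$.

(a) For $z\in\mathcal U$, both $T^{-1/2}KT^{-1/2}$ and $T^{-1/2}K_0T^{-1/2}$ have norm at most $C/|\eta|$.

(b) Provided the integrand has no pole at $\lambda$,
$$L(\lambda)=\frac1\pi\operatorname{Im}\int_{\mathcal C}f\,dz,\qquad \sum_jM(\lambda,x_j)=\frac1\pi\operatorname{Im}\int_{\mathcal C}f_0\,dz .$$

(c) For $0<\eta_0\le\delta/2$,
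$$\Big|L(\lambda)-\frac1\pi\operatorname{Im}\int_{\mathcal C\cap\{\eta\ge\eta_0\}}f\,dz\Big|\le Cs_1\eta_0+C\sum_{|y_i-\lambda|\le2\delta}(|\lambda-\lambda_*|+e_i)\arctan\frac{\eta_0}{|y_i-\lambda|}.$$

*Proof.* (a) Take $\eta>0$ and suppose $(T\mathcal X^{-1}-T^{1/2}GT^{1/2})v=b$. Since $-\operatorname{Im}G\succeq c\eta I$, taking imaginary parts gives $c\eta\|T^{1/2}v\|^2\le\|v\|\|b\|$. Also $(T\mathcal X^{-1})^2+T\succeq I$, so
$$\|v\|^2\le2\|b\|^2+C\|T^{1/2}v\|^2\le2\|b\|^2+C\|v\|\|b\|/\eta .$$
This proves the bound for $N$, and hence for $K$. For $K_0$, replace $G$ by $\operatorname{diag}(g_1I,g_2I)$.

(b) We have $\operatorname{tr}[(g+E)K]=\operatorname{tr}[GN]$. On the range of $\mathcal X$ we have $\det D=1$, so $\det K=\det N$. Logarithmic differentiation gives $\operatorname{tr}[(g+E)'K]=\operatorname{tr}[G'N]$. Hence $f=\operatorname{tr}[(z^2G)'N]$.

On the full space, with $N$ extended by zero, the resolvent identity gives
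$$(z-\mathcal Y)^{-1}=G+GNG,\qquad N=\mathcal X+\mathcal X(z-\mathcal Y)^{-1}\mathcal X,\tag{14}$$
and $\mathcal X(z-\mathcal Y)^{-1}=NG$. Therefore
$$f=2z\operatorname{tr}[\mathcal X(z-\mathcal Y)^{-1}]-z^2\operatorname{tr}[(z-\mathcal Y)^{-1}-(z-\mathcal Z)^{-1}].$$
Each of $\pm y_i$ contributes residue $\Delta_i$, and each eigenvalue $t$ of $\mathcal Z$ contributes $t^2$. By (10), the residues inside the rectangle with corners $\pm\lambda\pm3i$ sum to $2L(\lambda)$. The function $f$ is odd and real on the real axis, so the integral around the rectangle equals $4i\operatorname{Im}\int_{\mathcal C}f$.

For $f_0=\sum_j2\psi'gx_j^2/(1-g^2x_j^2)$, use the exterior of the rectangle. At infinity $f_0\sim2\|X\|_F^2/z$. By (6) and (7), the only exterior poles are a pair of real poles, each with residue $\Phi(1/x_j)$, for every $x_j>x(\lambda)$. Since $x^2-\Phi(1/x)=1+\beta+3\beta/x^2$, the formula follows.

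(c) The function
$$\tilde f=f-\sum_{|y_i-\lambda|\le2\delta}\frac{\Delta_i}{z-y_i}$$
is analytic in $|z-\lambda|<2\delta$. By (a) and Lemma 2, it is bounded there by $Cs_1/|\eta|$. On the circle $|z-\lambda|=\delta$ we have $|(z-\lambda)^2-\delta^2|=2\delta|\eta|$. The maximum principle for $((z-\lambda)^2-\delta^2)\tilde f$ thus gives $|\tilde f|\le Cs_1$ on $|z-\lambda|\le\delta/2$.

On the omitted segment, each pole contributes at most $|\Delta_i|\arctan(\eta_0/|y_i-\lambda|)$. Apply the last assertion of Lemma 2 and the inequality $u\arctan(\eta_0/u)\le\eta_0$. If some $y_i=\lambda$, pass to the limit from the left in $\lambda$. ∎

Expanding $K$ gives $f=f_0+f_1+f_2$, where
$$f_1=\operatorname{tr}[(z^2E)'K_0+\psi'K_0EK_0],\qquad f_2=\operatorname{tr}[(z^2E)'KEK_0+\psi'K_0EKEK_0].$$
By (9), $\mathbb E\|T^{1/2}E^{(k)}T^{1/2}\|_F^2\mathbf 1_\Omega\le Cs_1^2/n$. On $\mathcal C$ we have $|\psi'|\le C(\eta+|\lambda-\lambda_*|)$. Lemma 3(a) now gives
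$$\mathbb E|f_2|\mathbf 1_\Omega\le\frac{Cs_1^2}{n\eta^2}\Big(1+\frac{|\lambda-\lambda_*|}\eta\Big).\tag{15}$$

**Proof of Theorem 2.** If $s_1<\delta$, then $\hat X_{\lambda_*}=0$ on $\Omega$ and the formula is exact. Otherwise take $\lambda=\lambda_*$ and $\eta_0=(\delta/2)\sqrt{s_1/n}$.

By Lemma 3(a), $|f_0|\le Cs_1$ on $\mathcal C$. In particular $f_0$ has no pole at $\lambda_*$. By Lemma 3(c) and (11), omitting the segment $\eta<\eta_0$ from both integrals costs at most $Cs_1^{3/2}/\sqrt n$ in mean. By (15), the integral of $f_2$ over the remaining path obeys the same bound.

It remains to treat $f_1$. In an eigenbasis of $\mathcal X^{-1}$, with eigenvalues $\omega_j$,
$$f_1=\sum_j\Big[\frac{(z^2E_{jj})'}{\omega_j-g}+\frac{\psi'E_{jj}}{(\omega_j-g)^2}\Big].$$
Let $B_j$ be the maximum on $\mathcal C$ of $|E_{jj}|+|E_{jj}'|+|E_{jj}''|$. Integrating (9) along $\mathcal C$ gives $\mathbb EB_j\mathbf 1_\Omega\le C/\sqrt n$. If $|\omega_j|\ge2\max_{\mathcal C}|g|$, the $j$th term is $O(B_j/|\omega_j|)$. Any other term is $O(B_j)$ on the horizontal side.

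On the vertical side put $t_j=\omega_j-g(\lambda_*)$ and $\ell=t_j-ig'(\lambda_*)\eta$. Then $\omega_j-g=\ell+O(\eta^2)$, and both $|\omega_j-g|$ and $|\ell|$ are at least $c(|t_j|+\eta)$. Since $\psi'(\lambda_*)=0$, the term equals
$$\frac{a_1}{\ell}+\frac{i\eta a_2}{\ell^2}+O(B_j),\qquad a_1,a_2\text{ real and }O(B_j).$$
Only the real part contributes on this side. It is at most $CB_j(1+|t_j|/(t_j^2+\eta^2))$ in absolute value, and so has integral $O(B_j)$.

The total contribution of $f_1$ is thus at most $C\sum_j\min(1,1/|\omega_j|)B_j$. Its mean is at most $Cs_1/\sqrt n$, which suffices because $s_1\ge\delta$. ∎

**Proof of the Corollary.** Since $L(\lambda)\le2\|Z\|_F^2+2m\lambda^2$, the event $\Omega^c$ contributes $O(e^{-cn})$ to the Gaussian risk at any bounded threshold. The upper bounds follow from Theorem 2 and $M(\lambda_*,x)\le\min(x_*^2,x_*x)$. For the lower bound, apply Theorems 1 and 2 to a matrix with $\lfloor\xi/x_*\rfloor$ nonzero singular values, all equal to $x_*$. ∎

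### C. The risk to second order

For the rest of Section V the assumptions of Theorem 3 hold, and constants may depend on $\beta_0$. Put
$$\nu=\frac{\sqrt3}{2x_*^2},\qquad b=-\Phi'(1/x_*)=\frac{2x_*^3}p,\qquad b_1=\frac{8x_*^3}3,$$
and write $\|\cdot\|_2=r^{-1/2}\|\cdot\|_F$. For $X$ of rank $r$, let $E_+$ be the compression of $E$ to the $r$ positive eigenvectors of $\mathcal X$.

**Lemma 4 (GOE approximation).** For $z\in\mathcal U$ and $k\le3$, the compression of $E^{(k)}(z)\mathbf 1_\Omega$ to the range of $\mathcal X$ has operator norm $O(\varepsilon)$ in every $L^l$, $l<\infty$. There is a coupling with independent GOE matrices $W,\tilde W$, and a bounded deterministic $b_2$, such that in probability
$$\Big\|\frac{E_+(\lambda_*)}{\nu\varepsilon}-W\Big\|_2+\Big\|\frac{(z^2E_+)'(\lambda_*)}{\nu\varepsilon g'(\lambda_*)}-b_1W-b_2\tilde W\Big\|_2\to0 .$$

*Proof.* Each bilinear form of $\varphi(\mathcal Z)$ is Lipschitz in $Z$ for the Frobenius norm. Gaussian concentration, Lemma 1 and a union bound over a net of the sphere in $\mathbb R^{2r}$ give the norm bound.

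*Reduction to quadratic forms.* By invariance, we may take the left and right singular vectors of $X$ to be the columns of $\Gamma_k(\Gamma_k^\top\Gamma_k)^{-1/2}$, $k=1,2$. Here $\Gamma=(\Gamma_1;\Gamma_2)$ is an $(m+n)$-by-$r$ standard Gaussian matrix independent of $Z$. With $\Theta=\operatorname{diag}(I_m/2m,I_n/2n)$ and the uncompressed $E$, set
$$B_1=\Theta^{1/2}E(\lambda_*)\Theta^{1/2},\qquad B_2=\Theta^{1/2}(z^2E)'(\lambda_*)\Theta^{1/2}/g'(\lambda_*).$$
Both $\Gamma_1^\top\Gamma_1/m$ and $\Gamma_2^\top\Gamma_2/n$ equal $I+O_P(\varepsilon)$. By the norm bound, $E_+(\lambda_*)$ and $(z^2E_+)'(\lambda_*)/g'(\lambda_*)$ equal $\Gamma^\top B_k\Gamma+O_P(\varepsilon^2)$ for $k=1,2$. Moreover $\operatorname{tr}B_k=O_P(1/n)$, by the Gaussian part of Lemma 1 and the Poincaré inequality.

*Coupling.* Condition on a noise matrix in $\Omega$, so that $\|B_k\|\le C/n$. Let $\Gamma=\Gamma(1)$ for a matrix Brownian motion $\Gamma(\tau)$, and put $H(\tau)=[B_1\Gamma(\tau),B_2\Gamma(\tau)]$. By Itô's formula, $\Gamma^\top B_k\Gamma-(\operatorname{tr}B_k)I$ is the $k$th block of
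$$\int_0^1H^\top d\Gamma=\int_0^1(H^\top H)^{1/2}d\Xi$$
plus the transpose of that block. Here $\Xi$ is a standard $2r$-by-$r$ Brownian motion, obtained from the polar decomposition of $H$.

Let $\Sigma_{kl}=\operatorname{tr}B_kB_l$. Then $H^\top H$ has mean $\tau\Sigma\otimes I_r$, and its entries have variance $O(n^{-3})$. The Powers–Størmer inequality [18] states that $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$ for $A,B\succeq0$. It gives
$$\mathbb E\|(H^\top H)^{1/2}-(\tau\Sigma\otimes I_r)^{1/2}\|_F^2\le C\varepsilon^3 .$$
By the Itô isometry, the pair $(\Gamma^\top B_k\Gamma)_{k=1,2}$ is therefore within $o_P(\varepsilon)$, in $\|\cdot\|_2$, of $\sqrt r\,\Sigma^{1/2}$ applied to a pair of independent GOE matrices.

*Covariance.* Let $\theta=g(z)g(\tilde z)$. Partial fractions and (6) give
$$\int\frac{t^2\,d\mu_1}{(z^2-t^2)(\tilde z^2-t^2)}=\frac{\theta^2}{1-\beta\theta^2},\qquad \operatorname{Cov}_{\mu_k}\Big(\frac z{z^2-t^2},\frac{\tilde z}{\tilde z^2-t^2}\Big)=\frac{\beta\theta^2g_k(z)g_k(\tilde z)}{1-\beta\theta^2}.$$
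Sum over the four blocks and use Lemma 1. This yields, together with derivatives,
$$n\operatorname{tr}[\Theta E(z)\Theta E(\tilde z)]=k(\theta)+o_P(1),\qquad k(\theta)=\frac{\theta^2(2+(1+\beta)\theta)}{4(1-\beta\theta^2)} .$$
At $z=\tilde z=\lambda_*$, put $a=\beta\theta^2$. Then $(1+\beta)\theta=1-3a$ and $z^2=2(1-a)x_*^2$, so $k(\theta)=3\theta^2/4=\nu^2$. The regression coefficient of the second matrix on the first is
$$\frac{d(z^2)}{dg}+z^2g\,\frac{k'(\theta)}{k(\theta)}=2x_*^3\Big(a-1+\frac{7-3a}3\Big)=b_1 .$$
An orthogonal change of the two GOE matrices completes the proof. ∎

Parametrize thresholds and signal singular values by
$$g(\lambda)=1/x_*-\nu\varepsilon t,\qquad 1/x_j=1/x_*-\nu\varepsilon\alpha_j .$$
Since $\psi'(\lambda_*)=0$, we have $g'(\lambda_*)=-2/(\lambda_*x_*)$. For bounded $t$, therefore,
$$\lambda=\lambda_*\Big(1+\frac{\sqrt3}{4x_*}\varepsilon t\Big)+O(\varepsilon^2).\tag{16}$$
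Let $A$ be the diagonal matrix of the $\alpha_j$, each clipped to $[-\varepsilon^{-1/4},\varepsilon^{-1/4}]$. Let $P=\mathbf 1\{A+W>t\}$ denote the spectral projection, and define
$$V(t,A)=\mathbb E\operatorname{tr}\big[A-AP/p+\gamma WP\big].$$

**Lemma 5 (Risk expansion).** Uniformly over bounded $t$ and all $X$ of rank $r$,
$$R(\lambda,X)\le rx_*^2+\sqrt3\,x_*\varepsilon V(t,A)+o(r\varepsilon).$$
Equality holds if no $\alpha_j$ is clipped.

*Proof.* Consider any sequence of such $(t,X)$. Constants here may depend on the bound for $t$. By continuity in $X$, we may assume that no $\alpha_j$ equals $t$. On the vertical side of $\mathcal C$ write $\eta=\nu\varepsilon h/|g'(\lambda)|$ and $w=t+ih$. Define
$$S=(w-A-W)^{-1},\qquad S_0=(w-A)^{-1},$$
$$F=\operatorname{tr}[(bw-b_1W-b_2\tilde W)S],\qquad F_0=bw\operatorname{tr}S_0 .$$
We claim that
$$R(\lambda,X)-\sum_jM(\lambda,x_j)=\frac{\nu\varepsilon}\pi\int_0^\infty\mathbb E\operatorname{Re}(F-F_0)\,dh+o(r\varepsilon).\tag{17}$$
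The event $\Omega^c$ is negligible, so Lemma 3(b) applies. Fix $0<h_0<1<h_1$ and split the path into three parts.

*Heights $h>h_1$, and the horizontal side.* The Gaussian part of Lemma 1 gives $|\mathbb Ef_1\mathbf 1_\Omega|\le Cr/(n\eta)$. Together with (15), this bounds the contribution of $f-f_0$ by $Cr\varepsilon/h_1+o(r\varepsilon)$. In the model, the expansion $S=S_0+S_0WS_0+S_0WSWS_0$ gives $|\mathbb E(F-F_0)|\le Cr/h^2$. Its contribution obeys the same bound.

*Heights $h_0\le h\le h_1$.* Put $\mathsf K=\nu\varepsilon K$, $\mathsf K_0=\nu\varepsilon K_0$ and $\mathsf E=E/(\nu\varepsilon)$. Extend $S$ and $S_0$ by zero on the negative eigenspace of $\mathcal X$. Since $g(z)=1/x_*-\nu\varepsilon w+O(\varepsilon^2)$, comparing diagonal entries gives $\|\mathsf K_0-S_0\|=O(\varepsilon^{1/4})$.

Let $\mathsf E_W$ be $\mathsf E$ with its positive block replaced by $W$. The identities $\mathsf K=(I+\mathsf K\mathsf E)\mathsf K_0$ and $S=S_0(I+\mathsf E_WS)$ give
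$$\mathsf K-S=(I+\mathsf K\mathsf E)(\mathsf K_0-S_0)(I+\mathsf E_WS)+\mathsf K(\mathsf E-\mathsf E_W)S .$$
The norms of $\mathsf K$ and $S$ are at most $C/h_0$. By Lemma 4, moving from $\lambda_*$ to $z$ changes the compressed $E$ and $E'$ by $O_P(\varepsilon^2)$. That lemma then gives $\|\mathsf K-S\|_2\to0$ in probability.

By (7), $\psi'(z)=|g'(\lambda)|b\nu\varepsilon w+O(\varepsilon^2)$. Applying Lemma 4 also to the factor $(z^2E)'$ in $f$, we obtain
$$r^{-1}\big(f/|g'(\lambda)|-F\big)\to0\ \text{ in probability},\qquad r^{-1}\big(f_0/|g'(\lambda)|-F_0\big)\to0 .$$
On $\Omega$ these quantities are bounded in $L^2$, uniformly on $[h_0,h_1]$. This part therefore contributes an error $o(r\varepsilon)$ to (17).

*Heights $h<h_0$.* We use the Wegner estimate of [19]: for every deterministic symmetric $A$ and every interval $I$, the expected number of eigenvalues of $A+W$ in $I$ is at most $Cr|I|$. It implies $\mathbb E\|S\|_2^2\le C/h$.

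Let $\eta_0$ correspond to $h_0$. By (14), and since $\|\mathcal Xw_i\|\ge2\delta$ for $y_i$ near $\lambda$,
$$\sum_{|y_i-\lambda|\le2\delta}\arctan^2\frac{\eta_0}{|y_i-\lambda|}\le C\eta_0|\operatorname{Im}\operatorname{tr}N(\lambda+i\eta_0)|\le Ch_0r\|\mathsf K(\lambda+i\eta_0)\|_2 .$$
By the preceding step, the mean of the right side on $\Omega$ is at most $Cr\sqrt{h_0}+o(r)$. Lemma 3(c), (11) and Cauchy–Schwarz now bound the contribution of $f$ by $Cr\varepsilon h_0^{1/4}+o(r\varepsilon)$.

If $\tau_i$ are the eigenvalues of $A+W$, then
$$\int_0^{h_0}|\operatorname{Re}F|\,dh\le Crh_0+C(1+\|W\|+\|\tilde W\|)\sum_i\arctan\frac{h_0}{|\tau_i-t|}.$$
By the Wegner estimate and Cauchy–Schwarz, this has mean at most $Cr\sqrt{h_0}$.

Finally, compare $f_0/|g'(\lambda)|$ with $F_0$. For an unclipped index, $1/x_j-g(z)=\nu\varepsilon(w-\alpha_j)+O(\eta^2)$. The corresponding terms are therefore
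$$\frac{bt+O(\varepsilon)}{w-\alpha_j}+O(1)\qquad\text{and}\qquad\frac{bt}{w-\alpha_j}+O(1),$$
where the $O(\varepsilon)$ is real and independent of $h$. Clipped terms, and terms from the negative eigenspace, are $O(1)$. Since $\int_0^\infty|\operatorname{Re}(w-\alpha_j)^{-1}|\,dh=\pi/2$, the resulting error is $O(r\varepsilon(h_0+\varepsilon))$.

Letting $n\to\infty$, and then $h_0\to0$ and $h_1\to\infty$, proves (17).

*Evaluation.* We have
$$F-F_0=\operatorname{tr}\big[(bA+(b-b_1)W-b_2\tilde W)S-bAS_0\big],\qquad \frac1\pi\int_0^\infty\operatorname{Re}S\,dh=\tfrac12I-P .$$
Also $\nu b=\sqrt3x_*/p$ and $\nu(b_1-b)=\sqrt3x_*\gamma$. With $P_0=\mathbf 1\{A>t\}$, the main term of (17) is thus
$$\sqrt3\,x_*\varepsilon\ \mathbb E\operatorname{tr}\big[\gamma WP-A(P-P_0)/p\big].$$
For an unclipped index, Taylor expansion gives
$$M(\lambda,x_j)=x_*^2+\sqrt3\,x_*\varepsilon\,(A-AP_0/p)_{jj}+O(\varepsilon^{3/2}).$$
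For a clipped index this holds with $\le$, because the first branch of $M$ increases and the second decreases. Summing over $j$ proves the lemma. ∎

### D. The minimax problem

**Lemma 6 (The limiting problem).** Let $t_*=4pq/3$. For all $t$ and all diagonal $A$,
$$V(t,A)\le r(v_*+|t-t_*|).$$
For each $h>0$ there is $c_h>0$, independent of $r$, with the following property. If $|t-t_*|\ge h$ and $u=q+3(t-t_*)/(8p)$, then
$$V(t,(t-u)I)\ge r(v_*+c_h|t-t_*|).$$

*Proof.* Put $B=A-(t-q)I$ and $Q=\mathbf 1\{W>q\}$. Among orthogonal projections, $Q$ maximizes the trace against $W-q$, and $P$ maximizes the trace against $B+W-q$. Hence
$$\operatorname{tr}(W-q)P\le\operatorname{tr}(W-q)Q,\qquad \operatorname{tr}BP\ge\operatorname{tr}BQ .$$
Orthogonal invariance gives $\mathbb EQ=pI$. Since $t_*-q=p\gamma q$,
$$V=\Big[\operatorname{tr}B-\frac{\mathbb E\operatorname{tr}BP}p\Big]+\gamma\big[rpq+\mathbb E\operatorname{tr}(W-q)P\big]+(t-t_*)\Big(r-\frac{\mathbb E\operatorname{tr}P}p\Big).$$
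The three terms are at most $0$, $rv_*$ and $r|t-t_*|$, respectively.

For every real $u$, direct substitution gives
$$\frac{V(t,(t-u)I)}r-v_*=\int_q^u\Big[\frac{t-t_*}p-\frac{u-q}p-\gamma(w-q)\Big]d\rho_r(w).\tag{18}$$
Take $u$ as in the statement. Since $1/p+\gamma=4/3$, the right side is at least $|t-t_*|/(2p)$ times the mass of $\rho_r$ between $q$ and $u$. This mass is bounded below uniformly in $r$. Indeed, each $\rho_r$ has a positive continuous density, $\rho_r$ converges to the semicircle law, and $p$ stays in a compact subset of $(0,1)$. ∎

**Proof of Theorem 3.** By continuity, the supremum defining $\mathcal M$ may be taken over matrices of rank exactly $r$. Put $\mathcal V=rx_*^2+\sqrt3x_*v_*r\varepsilon$.

For bounded $t$, Lemma 5 and (18) with $u=q$ give $\mathcal M(\lambda)\ge\mathcal V+o(r\varepsilon)$. By Lemma 6, equality holds if and only if $t-t_*\to0$. By (16), this means $\lambda=\lambda_r+o(\varepsilon)$. The signal in part 3 has $\alpha_j=t_*-q+O(\varepsilon)$, so (18) shows that it attains $\mathcal V$.

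It remains to exclude sequences with $|\lambda-\lambda_*|/\varepsilon\to\infty$. Fix a large $t_0$, and let $\tilde\lambda$ be the threshold with $t=\pm t_0$ that lies between $\lambda_*$ and $\lambda$. On $\Omega$, Lemma 2 gives $L(\lambda)\ge L(\tilde\lambda)-\sum e_i$, unless a singular value below $y_{\min}$ is kept. In that case (13) gives the same inequality for large $n$, because $L(\tilde\lambda)\le Cr$. Therefore
$$\mathcal M(\lambda)\ge\mathcal M(\tilde\lambda)-Cr\varepsilon\ge\mathcal V+(ct_0-C-o(1))\,r\varepsilon,$$
where $c$ and $C$ do not depend on $t_0$. Taking $t_0$ large completes the proof. ∎

**Proof of Theorem 4.** It suffices to prove the inequalities eventually along every sequence with $r/n\to0$, with $c$ depending only on $\beta_0$. If no $c_0$ existed, the counterexamples would form such a sequence.

For part 1, take $A=I$. All $r$ signal singular values then exceed 1, so $s=r$. Compare $t=0$ with $t=-1$:
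$$V(0,I)-V(-1,I)=r\int_{-2}^{-1}(1/p-\gamma w)\,d\rho_r(w)\ge r\rho_r([-2,-1])\ge cr .$$
The equality case of Lemma 5 gives the claim.

For part 2, $\rho_r$ is symmetric and, by the Wegner estimate, has density at most $C$. Since $p\ge3/4$, it follows that $|t_*|\ge c$. Lemmas 5 and 6 at $t=0$ give $\mathcal M(\lambda_*)\ge\mathcal V+cr\varepsilon$. Finally, $\mathcal V\ge rx_*^2$ and $\mathcal M(\lambda_r)=\mathcal V+o(r\varepsilon)$. ∎

## VI. General white noise

We now prove Lemma 1, which is what frees Theorems 1 and 2 from any invariance assumption.

The Helffer–Sjöstrand formula writes $\varphi(\mathcal Z)$ as an integral of $G(z)$ over a bounded region, against a weight vanishing to any prescribed order on the real axis. It therefore suffices to prove the bounds for $G(z)$, with $z$ bounded and $\eta=\operatorname{Im}z>0$. In this section $\lesssim$ and $O(\cdot)$ hide fixed powers of $1/\eta$.

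For $i\le m<j$, put $\zeta=\mathcal Z_{ij}$. Let $U$ have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere, and let $G^0$ be the resolvent of $\mathcal Z-\zeta U$. Then
$$G=G^0+\zeta G^0UG^0+\zeta^2G^0UGUG^0 .\tag{19}$$
Write $P=Ga$, $Q=Gb$, $P^0=G^0a$, $Q^0=G^0b$, and $|v|_{ij}^2=|v_i|^2+|v_j|^2$. Note that $\sum_{ij}|v|_{ij}^2\le n\|v\|^2$.

The event $|\zeta|\le2/\sqrt n$ is independent of $G^0$ and has probability at least $3/4$. On it, $\|Q^0-Q\|\lesssim|Q|_{ij}/\sqrt n$, and likewise for $P$. Consequently
$$\mathbb E|Q^0|_{ij}^2\lesssim\mathbb E|Q|_{ij}^2,\qquad \mathbb E|P_i^0Q_j^0|^2\lesssim\mathbb E|P_iQ_j|^2+n^{-1}\mathbb E|Q|_{ij}^2,\tag{20}$$
and the same holds with $i$ and $j$ exchanged.

*Variance.* The Efron–Stein inequality, (19) and (20) give
$$\operatorname{Var}(a^\top Gb)\lesssim\sum_{ij}\Big[\frac1n\mathbb E\big(|P_i^0Q_j^0|^2+|P_j^0Q_i^0|^2\big)+\frac1{n^2}\mathbb E|Q^0|_{ij}^2\Big]\lesssim\frac1n .$$

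*Mean.* Expand $\mathbb E[\zeta a^\top UQ]$ using (19), and then replace $G^0$ by $G$ in the linear term. The result is
$$\mathbb E[\zeta a^\top UQ]=n^{-1}\mathbb E[a^\top UGUQ]+O\big(n^{-3/2}|a|_{ij}\,\mathbb E|Q^0|_{ij}\big).$$
By (20) and Cauchy–Schwarz, the errors sum to $O(n^{-1/2})$. Let $\tau_1,\tau_2$ be the traces of the two diagonal blocks of $G$, divided by $n$. In operator norm,
$$n^{-1}\sum_{ij}UGU=\operatorname{diag}(\tau_2I_m,\tau_1I_n)+O(1/n).$$
The variance bound allows us to replace $\tau_k$ by $t_k=\mathbb E\tau_k$ at cost $O(1/n)$. Since $zG=I+\mathcal ZG$, we obtain
$$a^\top\operatorname{diag}\big((z-t_2)I_m,(z-t_1)I_n\big)\,\mathbb EG\,b=a^\top b+O(n^{-1/2}).\tag{21}$$

The identity $t_2=t_1+(1-\beta)/z$ holds exactly. Summing (21) over the first $m$ coordinate vectors gives $(z-t_2)t_1=\beta+O(n^{-1/2})$. By (5), this reads
$$(t_1-\beta g_1)(t_1-1/g_1)=O(n^{-1/2}).$$
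Since $\operatorname{Im}t_1<0$ and $\operatorname{Im}(1/g_1)\ge\eta$, we conclude that $t_1=\beta g_1+O(n^{-1/2})$ and $t_2=g_2+O(n^{-1/2})$. Then (21) gives $\mathbb EG=\operatorname{diag}(g_1I_m,g_2I_n)+O(n^{-1/2})$.

For Gaussian noise, integration by parts gives $\mathbb E[\zeta a^\top UQ]=n^{-1}\mathbb E[a^\top UGUQ]$ exactly. Every $O(n^{-1/2})$ in the computation of the mean then becomes $O(1/n)$. ∎

## VII. Conclusion

The threshold $4/\sqrt3$ is optimal to first order for all signals of effective rank $o(n)$, and its worst-case relative regret is of order $\sqrt{s/n}$. At that order, in Gaussian noise, the minimax threshold is lower and is determined by a GOE quantile.

Our results assume a known noise level. We have not determined the second-order correction for non-Gaussian noise, or the exact minimax threshold when $r/n$ is a fixed positive number.
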